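# The depth of convex costs in mean-field optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient maximum principle of Chighoub and Mezerdi covers terminal costs $\mathbb E[g(x_T,\mathbb E[\eta(x_T)])]$ in which $g$ and $\eta$ are convex and $g$ is nondecreasing in its second argument. We ask whether such costs approximate every convex cost that depends on the law of the state. They do not, even if $\eta$ is vector valued and the construction is nested a fixed number of times. For states in the unit ball of $\mathbb R^n$ and convex costs that are 1-Lipschitz in $L^1$, we prove that the worst uniform error with $k$ nested expectations has exact order $k^{-2/\max(n,4)}$. The number of mean terms at each level is unrestricted. For losses in $[-1,1]$, two levels represent the variance, the conditional value at risk at level $\alpha\le 1/2$ has error of exact order $(1+\alpha k)^{-1/2}$, and no spectral risk measure except the mean is a uniform limit of costs of bounded depth.

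MSC subject classifications: 93E20; 41A25; 91G70

Keywords: Mean-field control problem; Stochastic maximum principle; Nested expectations; Convex law-invariant functionals

## 1. Introduction

Consider a controlled jump diffusion

$$dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t,u_t)dB_t+\int\gamma(t,x_{t-},u_t,\zeta)\widetilde N(dt,d\zeta),\tag{1.1}$$

with a terminal cost of mean-field type,

$$J(u)=\mathbb E\big[g\big(x_T,\mathbb E[\eta(x_T)]\big)\big].\tag{1.2}$$

Chighoub and Mezerdi [8, Theorem 3.3] show that the maximum principle is sufficient for optimality when the Hamiltonian is convex and

$$g\text{ and }\eta\text{ are convex, and }g\text{ is nondecreasing in its second argument.}\tag{1.3}$$

These rules also appear in Andersson and Djehiche [3]. Their purpose is to make the cost a convex function of the random variable $x_T$. Later sufficiency theorems for diffusions, such as those of Carmona and Delarue [6] and Acciaio et al. [1], allow a general dependence on the law and assume convexity directly.

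Without (1.3), costs of the form (1.2) lose little generality. If $\eta$ may be vector valued, the Stone–Weierstrass theorem makes them dense among continuous functions of a law on a compact set. It is natural to ask whether the costs that obey (1.3) are likewise dense among the convex ones. If they are not, one can substitute such costs for the inner expectations, which preserves the sufficiency argument, and ask how often this must be repeated.

We answer both questions for bounded states and Lipschitz costs. No fixed number of levels gives density, and with $k$ levels the worst uniform error has exact order

$$k^{-1/2}\quad\text{if }n\le4,\qquad\qquad k^{-2/n}\quad\text{if }n\ge5.$$

The lower bound is the main difficulty. Neither the number of mean terms nor the size of the functions is restricted, so there are no parameters to count. We prove instead a Bernstein-type inequality, which limits the concavity of a nested cost along mixtures of laws by its growth under a dilation of the state.

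Nested expectations were studied statistically by Dentcheva et al. [10] as composite risk functionals. The rules (1.3) are also those of input convex neural networks [2]. The closest lower bounds that we know are the depth bounds of Bakaev et al. [4] for such networks with ReLU units, and the width bounds of Wagstaff et al. [17] for functions of sets, where convexity is not imposed. Neither covers arbitrary convex layers of unlimited width acting on a law. Our inequality was suggested by that of Lorentz [14] for polynomials with positive Bernstein coefficients.

The upper bound rests on existing ideas. We use Rüschendorf's representation by maximal correlations [16], the sequential assignment problem of Derman et al. [11], and the matching rule of Gupta et al. [13]; see also [7]. The exponents are those of empirical quadratic transport [9,12].

Section 2 defines the classes of costs. Section 3 proves the lower and upper bounds, and Section 4 applies them to portfolio criteria.

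## 2. Assumptions and problem formulation

We work on an atomless probability space. Let $K$ be the closed Euclidean unit ball of $\mathbb R^n$ and $\mathcal P$ the set of probability measures on $K$. For $F:\mathcal P\to\mathbb R$ and a $K$-valued random variable $X$, we write $F(X)$ for the value of $F$ at the law of $X$.

**Notation.** For a signed measure $S$, put $S(h)=\int h\,dS$. The Wasserstein distances are $W_1$ and $W_2$. The quantile function of a law $\mu$ on $\mathbb R$ is $q_\mu$, and $\hat\nu_j$ is the empirical measure of $j$ independent samples from $\nu$. If $\mu$ is carried by $\frac12K$, then $\mu^*$ is its image under $x\mapsto2x$. The first basis vector is $e$. Positive constants $c,C$ depend only on $n$ and may change from line to line.

Let $\mathcal C$ be the set of all $F:\mathcal P\to\mathbb R$ satisfying the following assumptions.

**(H1)** The map $X\mapsto F(X)$ is convex.

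**(H2)** $|F(X)-F(X')|\le\mathbb E|X-X'|$ for all $K$-valued $X,X'$.

**Definition 2.1.** Let $\mathcal N_0$ be the set of constant functionals. For $k\ge1$, the set $\mathcal N_k$ of *costs of depth at most $k$* consists of the functionals

$$G(\mu)=\int g\big(x,\mathbf G(\mu)\big)\,\mu(dx),\qquad \mathbf G=(G^1,\dots,G^m).\tag{2.1}$$

Here $m\geq 1$ is arbitrary, each $G^i$ belongs to $\mathcal N_{k-1}$, and $g:\mathbb R^{n+m}\to\mathbb R$ is convex and nondecreasing in each of its last $m$ variables.

Thus $\mathcal N_2$ consists of the costs (1.2)–(1.3) with vector-valued $\eta$. By induction, $\mathcal N_k$ is a convex cone containing the constants, and its elements are weakly continuous and satisfy (H1). It contains every maximum of finitely many elements of $\mathcal N_{k-1}$. We wish to estimate

$$d_k(F)=\inf_{G\in\mathcal N_k}\ \sup_{\mu\in\mathcal P}|F(\mu)-G(\mu)|.$$

We write $d_k^0(F)$ when the supremum is restricted to laws with mean zero, so that $d_k^0\le d_k$.

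**Remark 2.2.** Suppose that the functions $g$ at all levels are $C^1$. Mollification achieves this with an arbitrarily small error. Set $\partial G=0$ for constants and

$$\partial G(X)=g_x(X,\mathbf G(X))+\sum_i\mathbb E\big[g_{y_i}(X,\mathbf G(X))\big]\,\partial G^i(X).$$

Convexity, $g_{y_i}\ge0$ and induction give $G(X')-G(X)\ge\mathbb E[\partial G(X)\cdot(X'-X)]$. This is the inequality through which the terminal cost enters the proof of [8, Theorem 3.3]. For bounded terminal states, that proof therefore applies at every depth, with terminal adjoint value $p_T=\partial G(x_T)$.

Our examples are the maximal correlations. For $\nu\in\mathcal P$, let

$$M_\nu(\mu)=\sup_{X\sim\mu,\ Z\sim\nu}\mathbb E[X\cdot Z]=\tfrac12\big(\mu(|\cdot|^2)+\nu(|\cdot|^2)-W_2^2(\mu,\nu)\big).\tag{2.2}$$

Since the space is atomless, either $X$ or $Z$ may be held fixed in the supremum. Hence $M_\nu\in\mathcal C$ and $|M_\nu-M_{\nu'}|\le W_1(\nu,\nu')$. Kantorovich duality reads

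$$M_\nu(\mu)=\min\{\mu(\phi)+\nu(\chi):\ \phi,\chi\in C(K),\ \phi(x)+\chi(z)\ge x\cdot z\}.\tag{2.3}$$

For $\nu=\alpha\delta_e+(1-\alpha)\delta_0$ we write $R_\alpha=M_\nu$. When $n=1$, we have $R_\alpha(\mu)=\int_{1-\alpha}^1q_\mu$, and $\mathrm{CVaR}_\alpha=R_\alpha/\alpha$ is the conditional value at risk.

## 3. The depth of a convex cost

**Theorem 3.1.** *For every $n\ge1$ and every $k\ge1$,*

$$c\,k^{-2/\max(n,4)}\le\sup_{F\in\mathcal C}d_k(F)\le C\,k^{-2/\max(n,4)}.$$

This follows from Theorems 3.2 and 3.5 below. In each dimension, a single functional gives the lower bound for all $k$.

### 3.1. Necessary depth

**Theorem 3.2** (Lower bounds). *Let $k\ge1$.*

*(a) Let $n=1$ and $F(\mu)=\int_0^1q_\mu\varphi$, where $\varphi$ is integrable, nondecreasing and nonconstant on $(0,1)$. Then*

$$d_k^0(F)\ge4^{-k-1}\Big(\int_{2/3}^1\varphi-\int_0^{1/3}\varphi\Big)>0.$$

*(b) For every $n$ and $0<\alpha\le1/2$, we have $d^0_k(R_\alpha)\ge c\,\alpha(1+\alpha k)^{-1/2}$, with an absolute constant $c$.*

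*(c) Let $n\ge5$ and let $\nu$ be uniform on $[-\kappa,\kappa]^n$, where $\kappa=1/(2\sqrt n)$. Then $d_k^0(M_\nu)\ge c\,k^{-2/n}$.*

Part (a) uses only four laws and already settles the question of density.

**Proof of Theorem 3.2(a).** On three equally likely events, define

$$X_0=\tfrac12(-1,0,1),\qquad X_1=\tfrac12(-2,1,1),\qquad X_2=\tfrac12(-1,-1,2).$$

Let $\lambda_k=(1-4^{-k})/3$. We claim that every $G\in\mathcal N_k$ satisfies

$$G(X_0)\le(1-2\lambda_k)G(0)+\lambda_kG(X_1)+\lambda_kG(X_2).\tag{3.1}$$

This holds for $k=0$. Let $G$ be as in (2.1), and put $\lambda=\lambda_{k-1}$ and $\lambda'=\lambda_k=(1+\lambda)/4$.

The variable $X_0$ is the average of $0,X_1,X_2$. It is also a convex combination of rearrangements of $X_1$, because $(-1,0,1)=\frac23(-2,1,1)+\frac13(1,-2,1)$. Combining the two resulting convexity inequalities with weights $3\lambda'$ and $1-3\lambda'$ gives

$$G^i(X_0)\le\lambda'G^i(0)+(1-2\lambda')G^i(X_1)+\lambda'G^i(X_2).$$

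By symmetry, the same holds with $X_1$ and $X_2$ exchanged.

Put $h_j(x)=g(x/2,\mathbf G(X_j))$. The induction hypothesis and these two inequalities, together with the convexity and monotonicity of $g$, give

$$\begin{aligned}
h_0(0)&\le(1-2\lambda)G(0)+\lambda h_1(1)+\lambda h_2(-1),\\
h_0(1)&\le\lambda'G(0)+(1-2\lambda')h_1(1)+\lambda'h_2(2),\\
h_0(-1)&\le\lambda'G(0)+\lambda'h_1(-2)+(1-2\lambda')h_2(-1).
\end{aligned}$$

Since $1+\lambda-2\lambda'=2\lambda'$, their average is (3.1).

Finally, $F(0)=0$ and $F(X_1)+F(X_2)=3F(X_0)$. Thus $F$ violates (3.1) by $4^{-k}F(X_0)$, and $2d_k^0(F)\ge4^{-k}F(X_0)$. This is the stated bound. □

For the sharp bounds we need two lemmas. Let $\mu$ have mean zero and finite support $\Lambda\subset\frac12K$. For a signed measure $S$ on $\Lambda$ that annihilates affine functions, define

$$\|S\|_\mu=\sup\{|S(h)|:\ h:\mathbb R^n\to\mathbb R\text{ convex},\ \mu(h)-h(0)\le1\}.$$

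After subtracting a supporting affine function at $0$, we may assume $h\ge h(0)=0$. This seminorm is therefore finite, and every convex $h$ satisfies

$$|S(h)|\le\|S\|_\mu\big(\mu(h)-h(0)\big).\tag{3.2}$$

Given such signed measures $\omega_1,\dots,\omega_r$, put

$$s_i=\frac{d\omega_i}{d\mu},\qquad\tau_x=\sum_{i=1}^r s_i(x)\,\omega_i,\qquad t=\max_{x\in\Lambda}\|\tau_x\|_\mu.$$

With $X,X_1,X_2,\dots$ now independent of law $\mu$, we have $\mathbb E\tau_X=0$. Set

$$\Gamma_k=\mathbb E\|\tau_{X_1}+\dots+\tau_{X_k}\|_\mu+6t.\tag{3.3}$$

**Lemma 3.3** (A Bernstein-type inequality). *Let $G\in\mathcal N_k$ and $D=G(\mu^*)-G(\mu)$. There is a polynomial $P$ on $\mathbb R^r$ with $P(0)=G(\mu)$, such that $P(q)\le G(\mu^q)$ whenever $\mu^q=\mu+\sum_iq_i\omega_i$ is a probability measure, and*

$$\Delta P(0)\ge-2\Gamma_kD.$$

**Proof.** For $S$ in the span of the $\omega_i$, let

$$\Phi_k(S)=\mathbb E\|S+\tau_{X_1}+\dots+\tau_{X_k}\|_\mu+6t.$$

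We construct $P$ by induction, together with a convex function $\psi$ such that $\partial_iP(0)=\omega_i(\psi)$ for all $i$ and

$$\tfrac12\Delta P(0)+S(\psi)\ge-D\,\Phi_k(S)\quad\text{for all }S.\tag{3.4}$$

The lemma is the case $S=0$. For $k=0$, take $P$ constant and $\psi=0$.

*Step 1: the polynomial.* Let $G$ be as in (2.1) and put $h=g(\cdot,\mathbf G(\mu))$. For $x\in\Lambda$, choose a subgradient $(z_x,\lambda_x)$ of $g$ at $(x,\mathbf G(\mu))$. Monotonicity gives $\lambda_x\ge0$, so

$$G_x:=h(x)-z_x\cdot x+\lambda_x\cdot(\mathbf G-\mathbf G(\mu))$$

belongs to $\mathcal N_{k-1}$. Moreover,

$$g(y,\mathbf G(\mu'))\ge z_x\cdot y+G_x(\mu')\qquad(y\in\mathbb R^n,\ \mu'\in\mathcal P),\tag{3.5}$$

with equality at $(y,\mu')=(x,\mu)$. Let $P_x,\psi_x,D_x$ be associated with $G_x$, and define

$$P(q)=\sum_{x\in\Lambda}\mu^q(\{x\})\big(z_x\cdot x+P_x(q)\big),\qquad\psi=h+\mathbb E\psi_X.$$

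By (3.5), $P(q)\le G(\mu^q)$, with equality at $0$. Differentiation gives $\partial_iP(0)=\omega_i(\psi)$ and

$$\tfrac12\Delta P(0)=\mathbb E\big[\tfrac12\Delta P_X(0)+\tau_X(\psi_X)\big].$$

Applying the induction hypothesis to $G_x$ and $S+\tau_x$, we obtain

$$\tfrac12\Delta P(0)+S(\psi)\ge S(h)-\mathbb E\big[D_X\Phi_{k-1}(S+\tau_X)\big].\tag{3.6}$$

*Step 2: the fluctuation of $D_X$.* Put $\delta=D-\mathbb ED_X$ and $\beta=\mathbb E[z_X\cdot X]$. Take $(y,\mu')=(2x,\mu^*)$ in (3.5) and integrate with respect to $\mu$. This gives $\delta\ge\beta$. Since $h(x)-z_x\cdot x\le h(0)\le\mu(h)$, we have

$$\delta\ge\beta\ge\mu(h)-h(0)\ge0.\tag{3.7}$$

Next, keep $x$ fixed in (3.5), take $\mu'=\mu^*$, and integrate in $y$ with respect to $\mu^*$. As $\mu^*$ has mean zero, $G(\mu^*)\ge G_x(\mu^*)$. Equivalently,

$$D_x-D\le\mu(h)-h(x)+z_x\cdot x.$$

The right side is nonnegative and has $\mu$-mean $\beta$. Consequently,

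$$\mathbb E|D_X-D|=2\,\mathbb E(D_X-D)_++\delta\le3\delta.\tag{3.8}$$

*Step 3: conclusion.* The variable $\Phi_{k-1}(S+\tau_X)-\Phi_k(S)$ has mean zero and is bounded by $2t$ in absolute value. By (3.8),

$$\mathbb E\big[D_X\Phi_{k-1}(S+\tau_X)\big]\le(D-\delta)\Phi_k(S)+6t\delta.$$

By (3.2) and (3.7), $S(h)\ge-\delta\|S\|_\mu$. Jensen's inequality gives $\|S\|_\mu+6t\le\Phi_k(S)$. Substituting these three estimates into (3.6) proves (3.4). □

**Lemma 3.4.** *Let $\mu_p=\mu_0+\sum_{i=1}^rp_i\omega_i$, for $p\in[-\rho,\rho]^r$, be laws with mean zero and the same finite support in $\frac12K$. Let $\Gamma$ bound (3.3) for every $\mu_p$ and every subfamily of the $\omega_i$. Suppose that, for an affine function $A$ and constants $a,B>0$,*

$$F(\mu_0)=A(0),\qquad F(\mu_p)\le A(p)-a|p|^2,\qquad F(\mu_p^*)-F(\mu_p)\le B.$$

*If $ar>8B\Gamma$, then $d_k^0(F)\ge\min(B/2,\ ar\rho^2/8)$.*

**Proof.** Suppose that some $G\in\mathcal N_k$ has error $\varepsilon$ smaller than this minimum on laws with mean zero. Let $p$ maximize $G(\mu_p)-A(p)+\frac a2|p|^2$ over the box. Comparison with the origin gives $-\varepsilon\le\varepsilon-\frac a2|p|^2$, hence $|p|^2<r\rho^2/2$. The set $I=\{i:|p_i|<\rho\}$ therefore has more than $r/2$ elements.

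Apply Lemma 3.3 at $\mu_p$ to the directions $(\omega_i)_{i\in I}$. The function

$$q\mapsto P(q)-A(p+q)+\tfrac a2|p+q|^2,\qquad q\in\mathbb R^I,$$

has a local maximum at $0$. Thus $\Delta P(0)\le-ar/2$. On the other hand $D\le B+2\varepsilon\le2B$, so $\Delta P(0)\ge-4B\Gamma$. This contradicts $ar>8B\Gamma$. □

**Proof of Theorem 3.2(b).** Take $r=1$ and

$$\omega=\alpha\big(\delta_{e/4}+\tfrac12\delta_{-e/2}-\tfrac32\delta_0\big),\qquad\mu_p=\delta_0+(1+p)\omega,\qquad|p|\le\rho\le\tfrac16.$$

These laws have mean zero, and $\mu_p(\{0\})\ge1/8$. We have

$$R_\alpha(\mu_p)=\frac\alpha4\big(1+\min(p,0)\big)\le\frac\alpha4+\frac\alpha8p-\frac{\alpha}{8\rho}p^2.$$

So we may take $a=\alpha/(8\rho)$ and, by positive homogeneity, $B=\alpha/4$.

Since $\mu_p(h)-h(0)=(1+p)\omega(h)$, we have $\|\omega\|_{\mu_p}\le6/5$. The density $s=d\omega/d\mu_p$ satisfies $|s|\le6$ and

$$\mu_p(s^2)=\frac{3\alpha}{2(1+p)}+\frac{9\alpha^2}{4\mu_p(\{0\})}\le11\alpha.$$

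Hence $\Gamma_k\le\frac65(\sqrt{11\alpha k}+36)\le44\sqrt{1+\alpha k}$. With $\rho=(750\sqrt{1+\alpha k})^{-1}$, Lemma 3.4 applies and gives $d_k^0(R_\alpha)\ge\alpha\rho/64$. □

**Proof of Theorem 3.2(c).** For an integer $L\ge1$, put

$$\ell=\frac{2\kappa}{8L+1},\qquad w=(8L+1)^{-n},\qquad\Lambda=\ell\{-4L,\dots,4L\}^n.$$

Let $\mu_0$ be uniform on $\Lambda$. The cubes $Q_x$ of side $\ell$ centered at $x\in\Lambda$ tile $[-\kappa,\kappa]^n$, and each has $\nu$-mass $w$.

Let $x_1,\dots,x_r$ be the points of $3\ell\mathbb Z^n\cap[-L\ell,L\ell]^n$, so that $rw\ge27^{-n}$. Take $\rho=1/2$ and

$$\omega_i=w\big(\tfrac12\delta_{x_i+\ell e}+\tfrac12\delta_{x_i-\ell e}-\delta_{x_i}\big).$$

The $\omega_i$ have disjoint supports, contained in $Q=[-2L\ell,2L\ell]^n$, and $\mu_p\ge\mu_0/2$.

*Concavity of $M_\nu$.* For $z\in Q_x$ and $x'\in\Lambda\setminus\{x\}$,

$$|z-x'|^2-|z-x|^2\ge2\ell\operatorname{dist}(z,\partial Q_x).$$

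In particular, the nearest point map transports $\nu$ optimally to $\mu_0$. For each $i$, some point $x$ in the support of $\omega_i$ has $\mu_p(\{x\})\le w(1-|p_i|/2)$. Any coupling of $\nu$ with $\mu_p$ must send a mass of at least $w|p_i|/2$ from $Q_x$ to other points. At most $w|p_i|/4$ of this mass lies within $\ell|p_i|/(8n)$ of $\partial Q_x$. Therefore

$$W_2^2(\mu_p,\nu)\ge W_2^2(\mu_0,\nu)+\frac{w\ell^2}{16n}|p|^2.$$

By (2.2), we may take $a=w\ell^2/(32n)$, so that $ar\ge cL^{-2}$. By (H2), we may take $B=1$.

*Estimate of $\Gamma_k$.* Let $h$ be convex, with $h\ge h(0)=0$ and $\mu_p(h)\le1$. Then $\mu_0(h)\le2$. Each vertex of $[-3L\ell,3L\ell]^n$ is the barycenter of a block of $(2L+1)^n$ points of $\Lambda$, whose $\mu_0$-mass is at least $4^{-n}$. Thus $0\le h\le2\cdot4^n$ on that cube. Since $L\ell\ge2\kappa/9$, the function $h$ is $C$-Lipschitz on $Q$.

By Bronshtein's theorem [5], the convex functions on $Q$ with these uniform and Lipschitz bounds can be covered by $\exp(C\epsilon^{-n/2})$ uniform balls of radius $\epsilon$.

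For any subfamily of the $\omega_i$, put $f_h(x)=w^{-1}\tau_x(h)$. At most one $s_i(x)$ is nonzero, and $|s_i|\le2$. The map $h\mapsto f_h$ is therefore linear with $\|f_h\|_\infty\le4\sup_Q|h|$, and $\mu_p(f_h)=0$. We now use Dudley's entropy bound, as in [9]. For a bounded class of centered functions containing $0$, with uniform covering numbers $N(\epsilon)$, it states that

$$\mathbb E\sup_f\Big|\sum_{j=1}^kf(X_j)\Big|\le C\Big(k\epsilon_0+\sqrt k\int_{\epsilon_0}^\infty\sqrt{\log N(\epsilon)}\,d\epsilon\Big)\qquad(\epsilon_0>0).$$

Take $\epsilon_0=k^{-2/n}$. Since $n\ge5$ and $t\le Cw$, we get

$$\Gamma_k\le Cw\,k^{1-2/n}\le CL^{-n}k^{1-2/n}.$$

For $L=\lceil C'k^{1/n}\rceil$ with $C'$ large enough, the condition $ar>8B\Gamma$ holds. Lemma 3.4 gives $d_k^0(M_\nu)\ge cL^{-2}\ge ck^{-2/n}$. □

### 3.2. Sufficient depth

**Theorem 3.5** (Upper bound). *Every $F\in\mathcal C$ satisfies $d_k(F)\le Ck^{-2/\max(n,4)}$ for all $k\ge1$.*

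We begin with an auxiliary estimate for empirical measures.

**Lemma 3.6.** *For $\xi\in\mathcal P$ and $j\ge1$, we have $\mathbb EW_2^2(\xi,\hat\xi_j)\le Cj^{-2/\max(n,4)}$.*

**Proof.** For $n\ne4$, this is contained in [12, Theorem 1]. The bound there has an extra logarithm when $n=4$, so we treat that case directly. Put $S=\xi-\hat\xi_j$.

Take optimal $\phi,\chi$ in (2.3) for the pair $(\xi,\hat\xi_j)$. We may assume that $\phi(x)=\max_{z\in K}(x\cdot z-\chi(z))$, which defines a convex 1-Lipschitz function on $\mathbb R^4$. Put $\phi_0=\frac12|\cdot|^2-\phi$, $\chi_0=\frac12|\cdot|^2-\chi$ and

$$f(y)=\sup_x\{\phi_0(x)-|x-y|^2\}=|y|^2-\min_x\{\phi(x)+\tfrac12|x-2y|^2\}.$$

The last minimum is a Moreau envelope, so $-2\,\mathrm{Id}\le D^2f\le2\,\mathrm{Id}$. The function $u=|\nabla f|$ is 2-Lipschitz and is bounded by $6$ on $2K$.

We have $\chi_0\le-f$ on $K$. Taking $y=x-\nabla f(x)/4$ in $\phi_0(x)\le f(y)+|x-y|^2$ gives $\phi_0\le f-u^2/8$. With $\delta^2=\xi(u^2)$, it follows that

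$$\tfrac12W_2^2(\xi,\hat\xi_j)=\xi(\phi_0)+\hat\xi_j(\chi_0)\le S(f)-\delta^2/8.\tag{3.9}$$

Let $\theta$ be a smooth even probability density supported in $K$, and put

$$\theta_i=2^{4i}\theta(2^i\cdot),\qquad\Theta(x)=x\int_1^2s^3\theta(sx)\,ds,\qquad\Theta_i=2^{3i}\Theta(2^i\cdot).$$

Then $\theta_{i+1}-\theta_i=\operatorname{div}\Theta_i$. Choose $I$ with $2^I\le j^{1/4}<2^{I+1}$. Since $|f-f*\theta_I|\le4^{-I}$, integration by parts gives

$$S(f)\le2\cdot4^{-I}+C\|\theta*S\|_{L^1}+\sum_{0\le i<I}\int_{2K}u\,|\Theta_i*S|\,dx.\tag{3.10}$$

The first two terms have expectation at most $Cj^{-1/2}$.

Define

$$m_i(x)=2^{4i}\xi(B(x,2^{-i})),\qquad U_i(x)^2=2^{4i}\int_{B(x,2^{-i})}u^2\,d\xi.$$

Then $\|U_i\|_{L^2}\le C\delta$. The Lipschitz property of $u$ gives $u\sqrt{m_i}\le U_i+2^{1-i}\sqrt{m_i}$. A variance computation allows us to write

$$|\Theta_i*S|=j^{-1/2}2^i\sqrt{m_i}\,\zeta_i,\qquad\mathbb E\zeta_i(x)^2\le C.$$

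Let $l=l(i,x)$ be the largest maximizer of $2^lm_l(x)$ over $i\le l\le I$. This index is not random, and

$$2^iu\sqrt{m_i}\le2^{(i+l)/2}U_l+2\cdot2^{(i-l)/2}\sqrt{m_l}.\tag{3.11}$$

By Cauchy–Schwarz, the first term of (3.11) contributes at most $\delta Y$ to (3.10), where

$$Y=Cj^{-1/2}\sum_{0\le i<I}\ \sum_{i\le l\le I}2^{(i+l)/2}\|\zeta_i\|_{L^2(2K)}.$$

We have $\delta Y-\delta^2/8\le2Y^2$ and $\mathbb EY^2\le Cj^{-1}4^I\le Cj^{-1/2}$.

For the second term, note that any two values $l<l'$ of $l(\cdot,x)$ satisfy $m_{l'}\le2^{l-l'}m_l$. Summing two geometric series gives

$$\sum_i2^{(i-l(i,x))/2}\sqrt{m_{l(i,x)}(x)}\le C\sup_l\sqrt{m_l(x)}.$$

By the Hardy–Littlewood inequality, the set $\{\sup_lm_l>s\}$ has Lebesgue measure at most $C/s$. Hence $\int_{2K}\sup_l\sqrt{m_l}\,dx\le C$, and the expected contribution of the second term is at most $Cj^{-1/2}$. The result follows from (3.9). □

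**Lemma 3.7.** *Let $\nu\in\mathcal P$ have finite support. For each $k\ge1$ there is $G_\nu\in\mathcal N_k$ such that, for all $\mu\in\mathcal P$,*

$$0\le M_\nu(\mu)-G_\nu(\mu)\le\frac1k\sum_{j=1}^k\mathbb E\big[M_\nu(\mu)-M_{\hat\nu_j}(\mu)\big]\le Ck^{-2/\max(n,4)}.\tag{3.12}$$

**Proof.** For a list $\mathbf z=(z_1,\dots,z_j)$ of points of $K$, let $\mathbf z^{(i)}$ be the list without its $i$-th entry. Define $V_\emptyset=0$ and

$$V_{\mathbf z}(\mu)=\int\max_{i\le j}\big\{z_i\cdot x+V_{\mathbf z^{(i)}}(\mu)\big\}\,\mu(dx).$$

This is the value of a sequential assignment problem [11], and $V_{\mathbf z}\in\mathcal N_j$. With $Z_1,\dots,Z_k$ independent of law $\nu$, put $G_\nu=k^{-1}\mathbb EV_{(Z_1,\dots,Z_k)}$. The expectation is a finite sum, so $G_\nu\in\mathcal N_k$.

Fix $\mu$ and an optimal pair $\phi,\chi$ in (2.3). Induction gives $V_{\mathbf z}(\mu)\le j\mu(\phi)+\sum_i\chi(z_i)$. This proves the first inequality.

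For the second, we follow [13]. Couple $X\sim\mu$ with a uniform index in $\{1,\dots,j\}$ so as to attain the maximal correlation with the empirical measure $\nu_{\mathbf z}$ of the list. Using this index in the maximum gives

$$V_{\mathbf z}(\mu)\ge M_{\nu_{\mathbf z}}(\mu)+\frac1j\sum_iV_{\mathbf z^{(i)}}(\mu).$$

Take $\mathbf z=(Z_1,\dots,Z_j)$, take expectations, and sum over $j\le k$.

For the third inequality we use Minty's parametrization $(x,z)\mapsto x+z$. Let $\pi$ be an optimal coupling of $\mu$ and $\nu$, and realize $\hat\nu_j$ as the second marginal of $\hat\pi_j$. For $(x,z)$ and $(x',z')$ in the support of $\pi$,

$$\phi(x)+\chi(z')-x\cdot z'\le(x-x')\cdot(z-z')\le\tfrac14|x+z-x'-z'|^2.$$

The first step follows by adding the nonnegative number $\phi(x')+\chi(z)-x'\cdot z$.

Let $\xi,\hat\xi_j$ be the images of $\pi,\hat\pi_j$ under $(x,z)\mapsto x+z$. Lift an optimal coupling of these images to a coupling of $\pi$ and $\hat\pi_j$, and integrate the last inequality. We get

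$$\mu(\phi)+\hat\nu_j(\chi)-M_{\hat\nu_j}(\mu)\le\tfrac14W_2^2(\xi,\hat\xi_j).$$

Take expectations, apply Lemma 3.6 after rescaling $2K$ to $K$, and average over $j$. □

**Proof of Theorem 3.5.** Fix $\epsilon>0$ and a finite $\epsilon$-net $(\mu_i)$ of $(\mathcal P,W_1)$, and let $X_i\sim\mu_i$. Infimal convolution with the norm extends $F$ to a convex 1-Lipschitz function on $L^1$. This extension has a subgradient $Z_i$ at $X_i$, with $|Z_i|\le1$, so that

$$F(X)\ge F(X_i)+\mathbb E[Z_i\cdot(X-X_i)].$$

Let $\nu_i$ be the law of $Z_i$ and put $c_i=F(X_i)-\mathbb E[Z_i\cdot X_i]$. Maximizing over $X$ with a given law, as in [16], yields $F\ge M_{\nu_i}+c_i$, with equality at $\mu_i$. Both sides are 1-Lipschitz, so $\max_i(M_{\nu_i}+c_i)$ is within $2\epsilon$ of $F$.

At a further cost of $\epsilon$, we may replace each $\nu_i$ by a finitely supported law. The functional $\max_i(G_{\nu_i}+c_i)$ then belongs to $\mathcal N_{k+1}$, and Lemma 3.7 gives

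$$d_{k+1}(F)\le3\epsilon+Ck^{-2/\max(n,4)}.$$

Let $\epsilon\to0$. For depth one, the constant $F(\delta_0)$ shows that $d_1(F)\le1$. □

## 4. An application to portfolio selection

We take the market of [8, Section 4] with constant coefficients. If $\pi_t$ is the discounted amount held in the stock and $b$ is its excess return, the discounted wealth satisfies

$$dx_t=\pi_t\Big(b\,dt+\sigma\,dB_t+\int\gamma(\zeta)\widetilde N(dt,d\zeta)\Big).\tag{4.1}$$

Let $X^\pi=x_0-x_T$ be the loss. Let $\Pi$ be the set of predictable square integrable portfolios with $|X^\pi|\le1$. The investor minimizes $\mathbb E[X^\pi]+\beta\mathcal R(X^\pi)$, where $\beta>0$ and $\mathcal R$ measures risk. Define

$$d_k^\Pi(\mathcal R)=\inf_{G\in\mathcal N_k}\sup_{\pi\in\Pi}|\mathcal R(X^\pi)-G(X^\pi)|.$$

If $G$ has error $\varepsilon$, any portfolio that is optimal with $G$ in place of $\mathcal R$ is $2\beta\varepsilon$-optimal for the original criterion.

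We compare the variance $\frac12\mathbb E|X-X'|^2$, where $X'$ is an independent copy of $X$, with the Gini mean difference $\mathrm{Gini}(X)=\mathbb E|X-X'|$ and with $\mathrm{CVaR}_\alpha$.

**Theorem 4.1.** *Let $0<\alpha\le1/2$ and $k\ge1$. The variance belongs to $\mathcal N_2$, whereas*

$$\frac{c}{\sqrt{1+\alpha k}}\le d_k(\mathrm{CVaR}_\alpha)\le\frac{\sqrt5}{\sqrt{1+\alpha k}},\qquad d_k(\mathrm{Gini})\ge\frac29\,4^{-k},$$

*with an absolute constant $c>0$. The upper bound also holds for $d_k^\Pi$ in every market (4.1). The two lower bounds hold for $d_k^\Pi$ when $\sigma\ne0$ and $\gamma=0$, for any $b$, $x_0$ and $T>0$.*

**Proof.** For the variance, take $\eta(x)=(-x,x)$ and

$$g(x,y_1,y_2)=(x+y_1)_+^2+(y_2-x)_+^2.$$

For $\nu=\alpha\delta_1+(1-\alpha)\delta_0$, we have $\mathbb EW_1(\nu,\hat\nu_j)\le\sqrt{\alpha/j}$. The middle term of (3.12) then gives $d_k(\mathrm{CVaR}_\alpha)\le2/\sqrt{\alpha k}$. The choice $G=0$ has error at most $1$. These two estimates imply the upper bound, and clearly $d_k^\Pi\le d_k$.

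The lower bounds hold for $d_k^0$ by Theorem 3.2(b), and by Theorem 3.2(a) with $\varphi(s)=4s-2$. All the functionals concerned are weakly continuous. It remains to show that, when $\sigma\neq0$ and $\gamma=0$, every law $\mu$ on $[-1,1]$ with mean zero is a limit of laws of losses $X^\pi$ with $\pi\in\Pi$.

Take a Skorokhod embedding of $\mu$ in Brownian motion that stops no later than the exit from $(-1,1)$. Truncating it at a large time $s$ gives a stopping rule $\tau\le s$ whose stopped law is as close to $\mu$ as we wish. For $L>0$, the process

$$Y_t=-LB_{t/L^2}-\frac{b}{\sigma L}\,t$$

is a Brownian motion with drift. Its law on $[0,s]$ is equivalent to Wiener measure and converges to it in total variation as $L\to\infty$. For $L^2\ge s/T$, hold $\pi=L/\sigma$ until time $\tau(Y)/L^2$, and nothing afterwards. This portfolio belongs to $\Pi$ and its loss is $Y_{\tau(Y)}$, which proves the claim. □

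In particular, every cost of the form (1.2)–(1.3) is at uniform distance at least $1/72$ from the Gini mean difference on $[-1,1]$.

**Remark 4.2.** The lower bounds concern costs that are functions of the law of the given state. They do not exclude enlarging the control problem. For instance, the formula $\mathrm{CVaR}_\alpha(X)=\min_y\{y+\alpha^{-1}\mathbb E(X-y)_+\}$ of Rockafellar and Uryasev [15] adds one decision variable. By Theorem 4.1, replacing that minimization by nested expectations requires a depth of order $1/(\alpha\varepsilon^2)$ for a small error $\varepsilon$.

## 5. Conclusion

The costs allowed by (1.3) are not dense among convex law-dependent costs, however many mean terms they contain. Nesting restores density for bounded states and Lipschitz costs, at the exact worst-case rate $k^{-2/\max(n,4)}$. The conditional value at risk attains this rate up to dimension four, and the maximal correlation with a uniform law attains it from dimension five on. We have not determined the rate for the Gini mean difference, for which our bounds are of orders $4^{-k}$ and $k^{-1/2}$.

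## References

[1] B. Acciaio, J. Backhoff-Veraguas, R. Carmona, Extended mean field control problems: stochastic maximum principle and transport perspective, SIAM J. Control Optim. 57 (2019) 3666–3693.

[2] B. Amos, L. Xu, J.Z. Kolter, Input convex neural networks, in: Proceedings of ICML, 2017.

[3] D. Andersson, B. Djehiche, A maximum principle for SDEs of mean-field type, Appl. Math. Optim. 63 (2011) 341–356.

[4] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff, On the depth of monotone ReLU neural networks and ICNNs, arXiv:2505.06169, 2025.

[5] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

[6] R. Carmona, F. Delarue, Forward–backward stochastic differential equations and controlled McKean–Vlasov dynamics, Ann. Probab. 43 (2015) 2647–2700.

[7] Y. Chen, Y. Kanoria, A. Kumar, W. Zhang, Feature-based dynamic matching, in: Proceedings of the ACM Conference on Economics and Computation, 2023.

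[8] F. Chighoub, B. Mezerdi, A stochastic maximum principle in mean-field optimal control problems for jump diffusions, Arab J. Math. Sci. 19 (2013) 223–241.

[9] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré, Faster Wasserstein distance estimation with the Sinkhorn divergence, arXiv:2006.08172, 2020.

[10] D. Dentcheva, S. Penev, A. Ruszczyński, Statistical estimation of composite risk functionals and risk optimization problems, Ann. Inst. Statist. Math. 69 (2017) 737–760.

[11] C. Derman, G.J. Lieberman, S.M. Ross, A sequential stochastic assignment problem, Management Sci. 18 (1972) 349–355.

[12] N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015) 707–738.

[13] A. Gupta, G. Guruganesh, B. Peng, D. Wajc, Stochastic online metric matching, arXiv:1904.09284, 2019.

[14] G.G. Lorentz, The degree of approximation by polynomials with positive coefficients, Math. Ann. 151 (1963) 239–251.

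[15] R.T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, J. Risk 2 (2000) 21–41.

[16] L. Rüschendorf, Law invariant convex risk measures for portfolio vectors, Statist. Decisions 24 (2006) 97–108.

[17] E. Wagstaff, F.B. Fuchs, M. Engelcke, M.A. Osborne, I. Posner, Universal approximation of functions on sets, arXiv:2107.01959, 2021.
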